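# Limits of Penalty Design in Robust Sparse Recovery: $\ell_p$ Pairs Suffice, and Non-Convexity Can Hurt

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sparse signal and a sparse vector of outliers can be recovered together by minimizing the sum of two separable penalties. Yang *et al.* measure the uniform performance of such a pair by the Double Null Space Constant (DNSC), and state that $\ell_0$ is always the best penalty and $\ell_1$ the worst. In this work, we determine how far the choice of penalties can improve this constant. For matrices of full row rank, every pair of sparsity-inducing penalties is proved to be dominated by one weighted $\ell_p$-$\ell_p$ pair that does not depend on the matrix. Conversely, each exponent $p\in[0,1]$ is the unique best choice for some matrix, so the stated ordering is false even after optimal tuning. The worst-case loss against $\ell_1$ is then computed for every sparsity-inducing signal penalty, given the best companion penalty for the outliers. For bounded penalties, including the weakly convex one in the experiments of Yang *et al.*, the DNSC can double and a third of the uniformly recoverable sparsity can be lost. Both figures are worst cases over matrices, and are sharp as the sparsities grow.

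**Index Terms**—Compressed sensing, Robust sparse recovery, Double null space property, Weakly convex, Complete class

## I. INTRODUCTION

Let a $k_1$-sparse signal $x\in\mathbb R^N$ be observed through

$$y=Ax+e,$$

where $A\in\mathbb R^{M\times N}$ is known and $e$ is a $k_2$-sparse vector of outliers. Yang, Shen, Ma, Chen, Gu, and So [1] study the program

$$P(f,g):\quad \min_{\tilde x,\tilde e}\ \sum_i f(\tilde x_i)+\sum_j g(\tilde e_j)\quad\text{s.t. } y=A\tilde x+\tilde e, \tag{1}$$

where $f$ and $g$ are arbitrary sparsity-inducing functions. We absorb their regularization parameter $\lambda$ into $f$. The program is said to *succeed at order* $k=(k_1,k_2)$ if every such pair $(x,e)$ is the unique minimizer for its own measurements.

The recovery guarantees in [1] are expressed through the DNSC $\hat\gamma(A,f,g,k)$, and a value below one implies success. Two free functions are available to make this constant small. Property 3 of [1], which is given without proof, states that

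$$\hat\gamma(A,\ell_0,\ell_0,k)\le\hat\gamma(A,f,g,k)\le\hat\gamma(A,\ell_1,\ell_1,k), \tag{2}$$

and it is used there to motivate weakly convex penalties. This work asks how much can be gained, and how much can be lost, by the choice of $f$ and $g$.

### A. Prior Work

Without outliers, the analogue of (2) is a theorem of Gribonval and Nielsen [2]. In that setting the null space constant of $\ell_p$ is non-decreasing and continuous in $p$ [2], [3], and every weakly convex sparsity-inducing penalty has the same constant as $\ell_1$ [4, Theorem 2]. Liu, Jin, and Gu [5, Section IV] compare a penalty with $\ell_p$ when it is asymptotic to a power at zero or at infinity. Tran and Webster [6] extend the comparison with $\ell_1$ to a class of non-separable penalties. All these results concern a single sparsity budget, for which $\ell_0$ is an optimal penalty.

Wang, Xu, and Tang [7] show that $\ell_1$ can outperform $\ell_p$ when the support and the signs are fixed. They also point out that this cannot happen for uniform recovery of all vectors of a given sparsity. Our examples concern uniform recovery over all supports and signs, and the reversal is caused by the second budget.

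Uniform recovery with separate budgets has been analyzed through restricted isometry and null space conditions in [8]–[10]. We are not aware of an earlier result that identifies an optimal family of penalties in this setting, or that gives a sharp replacement for (2).

Two ideas are borrowed. The fixed point argument on dilates in Appendix B is the one by which Lindenstrauss and Tzafriri [11] find an $\ell_p$ space inside an Orlicz sequence space. Building counterexamples from prescribed, piecewise constant null vectors is a standard device, used for instance in [7], [12].

### B. Main Contribution

Three questions are answered.

1) *Which penalties are needed?* On matrices of full row rank, each sparsity-inducing pair is dominated by a single pair $(\lambda\ell_p,\ell_p)$. No asymptotic regularity is assumed. A version that loses one unit of each sparsity holds for arbitrary monotone penalties. A pair of bounded weakly convex penalties is never better than the *worst* optimally weighted exponent.

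2) *Can this family be reduced?* No exponent can be removed, because each $(\ell_p,\ell_p)$ is, up to a common factor, the only minimizer of the DNSC for some matrix. For $k_1=k_2\ge2$, the exponents that fail for all $\lambda$ can form any finite union of closed intervals of positive length.

3) *How much can non-convexity lose?* For each sparsity-inducing $f$, we give the exact worst-case loss against $\ell_1$-$\ell_1$, with $g$ chosen optimally and in the limit of large sparsities. The loss is positive for every nonlinear $f$.

### C. Organization

Section II collects definitions and a tool for constructing matrices. Sections III, IV, and V treat the three questions in turn. Section VI gives a small explicit example, and Section VII concludes. The longer proofs are in the appendices.

## II. PRELIMINARIES

### A. Notations

The stack of a signal block $u$ and a noise block $v$ is $[u;v]$. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. We write $\mathbf 1_n$ and $\mathbf 0_n$ for constant vectors of length $n$, $\delta_1$ for the first standard basis vector, and $\mathcal N(\cdot)$ for a null space. Let $\ell_p(t)=|t|^p$ with $\ell_0(0)=0$, and let $\|z\|_p^p=\sum_i\ell_p(z_i)$, also for $p=0$. For scalar functions $f,g$, put $F(u)=\sum_if(u_i)$ and $G(v)=\sum_jg(v_j)$. An order $k$ is a pair of positive integers unless otherwise stated.

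### B. Sparsity-Inducing Penalty

**Definition 1** ([1], [2]) A function $f:\mathbb R\to[0,\infty)$ is a *monotone penalty* if it is even, non-decreasing on $[0,\infty)$, and zero exactly at the origin. It is *sparsity-inducing* if, in addition, $f(t)/t$ is non-increasing on $(0,\infty)$.

A sparsity-inducing function is subadditive, and it is continuous on $(0,\infty)$. The only property of Weakly Convex Sparsity-Inducing Penalties (WCSIPs) that we use is that the slope $\lim_{t\downarrow0}f(t)/t$ is finite [1, Property 1]. The experiments in [1] use the bounded WCSIP

$$f_\eta(t)=\begin{cases}|t|-\eta t^2,&|t|\le 1/(2\eta),\\ 1/(4\eta),&|t|>1/(2\eta).\end{cases}$$

We call $(\lambda\ell_p,\ell_p)$, with $\lambda>0$ and $p\in[0,1]$, a *power pair*.

### C. Double Null Space Property

**Definition 2** ([1]) For a subspace $V\subset\mathbb R^N\times\mathbb R^M$, let $\hat\gamma(V,f,g,k)$ be the smallest $\gamma$ such that

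$$F(u_{S_1})+G(v_{S_2})\le\gamma\left(F(u_{S_1^c})+G(v_{S_2^c})\right) \tag{3}$$

for all $[u;v]\in V$, $|S_1|\le k_1$, and $|S_2|\le k_2$. It is $\infty$ if no such $\gamma$ exists. The DNSC $\hat\gamma(A,f,g,k)$ is this constant for $V=\mathcal N([A\ I])$.

The left side of (3) is called the *head*, and the bracket on the right is called the *tail*. The DNSC is unchanged if $f$ and $g$ are multiplied by a common factor or dilated by a common factor. If $V$ is spanned by vectors with disjoint supports, its constant is the largest of the constants of the corresponding lines, as is seen by adding their inequalities.

**Property 1** For sparsity-inducing $f,g$, the program $P(f,g)$ succeeds at order $k$ if and only if head $<$ tail for every nonzero vector of $\mathcal N([A\ I])$ and all admissible $S_1,S_2$. Hence $\hat\gamma<1$ is sufficient and $\hat\gamma\le1$ is necessary. For power pairs, success is equivalent to $\hat\gamma<1$.

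**Proof:** This is the usual argument [2]. The vectors $[u_{S_1};v_{S_2}]$ and $-[u_{S_1^c};v_{S_2^c}]$ have the same measurements, which gives necessity. By subadditivity, adding $[u;v]$ to a pair supported on $(S_1,S_2)$ raises its cost by at least tail minus head, which gives sufficiency. For a power pair, the ratio of head to tail attains its supremum, by homogeneity and compactness if $p>0$, and by finiteness if $p=0$. ■

With $A$ and $k$ fixed, the optimally tuned constant of the exponent $p$ is

$$\Gamma(p)=\inf_{\lambda>0}\hat\gamma(A,\lambda\ell_p,\ell_p,k).$$

### D. Matrices with Prescribed Null Vectors

The space $\mathcal N([A\ I])$ cannot be chosen freely, since it contains $[u;-Au]$ for every $u$. The next lemma plants a small subspace in it and keeps all other directions harmless.

**Lemma 1** Let $V\subset\mathbb R^{n_1}\times\mathbb R^{n_2}$ be a subspace that contains no nonzero vector $[0;v]$. Fix $k$ and $\gamma_0>0$. There is a matrix $A$ of full row rank with $M<N$ such that $\mathcal N([A\ I])$ contains $V$, padded with zeros, and

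$$\hat\gamma(A,\ell_p,\ell_p,k)\le\max\{\gamma_0,\ \hat\gamma(V,\ell_p,\ell_p,k)\}\quad\text{for all }p\in[0,1].$$

**Proof:** See Appendix A.

All but $\dim V$ columns of $A$ can be taken from a normalized Gaussian matrix. The matrices constructed below come from this lemma, so they all have full row rank and more columns than rows.

## III. THEORETICAL ANALYSIS ON GENERAL PENALTY PAIRS

In this section, the search over two functions is reduced to a search over two numbers. The position of the WCSIPs is then located.

### A. Sufficiency of Power Pairs

**Theorem 1**

1) For every sparsity-inducing pair $(f,g)$ there is a power pair, depending only on $(f,g)$, such that

$$\hat\gamma(A,\lambda\ell_p,\ell_p,k)\le\hat\gamma(A,f,g,k)$$

for every $A$ of full row rank and every $k$.

2) For every pair $(f,g)$ of monotone penalties there is a power pair, depending only on $(f,g)$, with the following property. Whenever $A$ has full row rank and $P(f,g)$ succeeds at order $k$, we have $\hat\gamma(A,\lambda\ell_p,\ell_p,k)\le1$, and $P(\lambda\ell_p,\ell_p)$ succeeds at order $(k_1-1,k_2-1)$, where zero entries are allowed.

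**Proof:** See Appendix B.

Consequently, for a matrix of full row rank,

$$\inf_{f,g}\hat\gamma(A,f,g,k)=\inf_{0\le p\le1}\Gamma(p), \tag{4}$$

where the first infimum is over all sparsity-inducing pairs. The hypothesis $\hat\gamma(A,f,g,k)<\min(\lambda,1/\lambda)$ of [1, Theorem 1] implies $\hat\gamma(A,\lambda f,g,k)<1$. Thus a power pair already succeeds on every matrix of full row rank covered by that theorem. The second part shows that abandoning the condition on $f(t)/t$ gains at most one unit in each sparsity.

### B. Weakly Convex Penalties

**Proposition 1** Let $f,g$ be WCSIPs. For $p=1$ there is $\lambda_p>0$ such that $\hat\gamma(A,f,g,k)\ge\hat\gamma(A,\lambda_p\ell_p,\ell_p,k)$ for all $A$ and $k$. If $f$ and $g$ are bounded, the same holds for every $p\in[0,1]$, and therefore

$$\hat\gamma(A,f,g,k)\ge\sup_{0\le p\le1}\Gamma(p). \tag{5}$$

**Proof:** Apply (3) to $\sigma[u;v]$ with $\sigma>0$. Dividing by $\sigma$ and letting $\sigma\to0$ gives $p=1$, as in [4]. For bounded penalties, $\sigma\to\infty$ gives $p=0$. For $0<p<1$, integrate against $\sigma^{-p-1}d\sigma$ and use

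$$\int_0^\infty f(\sigma t)\sigma^{-p-1}d\sigma=|t|^p\int_0^\infty f(\sigma)\sigma^{-p-1}d\sigma,$$

together with the same identity for $g$. The integrals are positive, and they converge because the penalties are bounded and have finite slopes. ■

Without outliers, the supremum in (5) would be attained at $p=1$. The next section shows that here it need not be.

## IV. NECESSITY OF EVERY EXPONENT

If (2) were true, Theorem 1 could always be satisfied with $p=0$. In fact, the entire range of exponents is required.

**Theorem 2** For every $p\in[0,1]$ and every $k$, there is a matrix $A$ with $\hat\gamma(A,\ell_p,\ell_p,k)=1/2$, such that $\hat\gamma(A,f,g,k)>1/2$ for every sparsity-inducing pair that is not a common multiple of $(\ell_p,\ell_p)$.

**Proof:** See Appendix C.

For $p>0$, the matrix $\lambda^{1/p}A$ singles out $(\lambda\ell_p,\ell_p)$ in the same way, so no weight can be discarded either. The next theorem concerns success itself.

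**Theorem 3** Let $k_1=k_2\ge2$, and let $E$ be the union of finitely many intervals $[a_j,b_j]$ with $0\le a_j<b_j<\infty$. There is a matrix $A$ such that, for $p\in[0,1]$:

1) if $p\notin E$, then $P(\ell_p,\ell_p)$ succeeds at order $k$;

2) if $p\in E$, then $P(\lambda\ell_p,\ell_p)$ fails at order $k$ for every $\lambda>0$. Moreover, $\Gamma(p)>1$ if $a_j<p<b_j$ for some $j$.

**Proof:** See Appendix D.

For example, $E=[0,0.49]\cup[0.51,2]$ gives a matrix on which $\ell_{1/2}$ succeeds, whereas $\ell_0$ and $\ell_1$ fail for every weight. By Proposition 1, all WCSIP pairs fail on it as well. The choice $E=[0.49,0.51]$ gives a matrix on which both $\ell_0$ and $\ell_1$ succeed, whereas every bounded WCSIP pair fails. Thus a penalty that interpolates between two successful penalties need not succeed.

## V. WORST-CASE PRICE OF NON-CONVEXITY

In this section, a sharp substitute for (2) is derived. The signal penalty $f$ is given, and the outlier penalty $g$ may be chosen freely, which includes tuning $\lambda$.

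### A. A Sharp Comparison with $\ell_1$

For a sparsity-inducing $f$ and $\omega\ge1$, define

$$\vartheta_f(\omega)=\sup_{0<a\le a'}\left(\sqrt{\frac{f(a)}{f(a')}}-\omega\sqrt{\frac a{a'}}\right)\in[0,1].$$

**Theorem 4** Let $f$ be sparsity-inducing. Let $s=(s_1,s_2)$ and $k$ be orders with $s_i\le k_i$, and let $0<\gamma\le\gamma'<\infty$. Put

$$\omega=\gamma'/\gamma,\qquad d_i=(\omega-1)k_i+(1+\gamma')(k_i-s_i).$$

1) If $d_1d_2\ge\vartheta_f(\omega)^2s_1s_2$, there is a sparsity-inducing $g$ such that, for all $A$ and $\lambda>0$,

$$\hat\gamma(A,\lambda\ell_1,\ell_1,k)\le\gamma\ \Longrightarrow\ \hat\gamma(A,f,g(\cdot/\lambda),s)\le\gamma'.$$

If $f=\ell_p$, then $g$ can be taken to be a multiple of $\ell_p$.

2) If $d_1d_2<\vartheta_f(\omega)^2s_1s_2$, then for every sufficiently large integer $n$ there is a matrix $A$ such that

$$\hat\gamma(A,\ell_1,\ell_1,nk)<\gamma,\qquad \hat\gamma(A,f,g,ns)>\gamma'$$

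for every sparsity-inducing $g$.

**Proof:** See Appendix E.

By the invariances noted after Definition 2, the matrix in the second part also defeats every rescaling $cf(c'\,\cdot)$. For $f_\eta$, it therefore defeats all choices of $\lambda$ and $\eta>0$ simultaneously.

### B. Loss in the Constant

**Corollary 1** For sparsity-inducing $f$, define

$$\omega_f=\sup_{0<a\le a'}\frac{1+\sqrt{f(a)/f(a')}}{1+\sqrt{a/a'}}\in[1,2].$$

Then $\inf_g\hat\gamma(A,f,g,k)\le\omega_f\,\Gamma(1)$ for all $A$ and $k$, where $g$ ranges over sparsity-inducing penalties. If $f$ is not a multiple of $\ell_1$, then $\omega_f>1$ and no smaller factor is valid for all $A$ and $k$.

**Proof:** With $s=k$, the condition of Theorem 4 reads $\omega-1\ge\vartheta_f(\omega)$, which is equivalent to $\omega\ge\omega_f$. If $f$ is not a multiple of $\ell_1$, then $f(a)/f(a')>a/a'$ for some $a<a'$. ■

This corrects the right inequality of (2). The left one also holds up to a sharp factor.

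**Proposition 2** For all $A$, $k$, and sparsity-inducing $f,g$, we have $\Gamma(0)\le2\hat\gamma(A,f,g,k)$. The factor 2 cannot be lowered.

**Proof:** Let $\gamma=\hat\gamma(A,f,g,k)<\infty$. Take a nonzero null vector, and place the largest entries of each block in the head. By (3), some nonzero block satisfies head $\le\gamma\cdot$tail on its own. If this is block $i$ and it has $n_i$ nonzero entries, monotonicity gives $k_i\le\gamma(n_i-k_i)$. For the pair $(\ell_0/k_1,\ell_0/k_2)$, every head of this vector is then at most 2, and every tail is at least $1/\gamma$. Sharpness follows from Corollary 1, since $\omega_{\ell_0}=2$. ■

### C. Loss in the Sparsity

**Corollary 2** Let $f$ be sparsity-inducing and $1\le s_i\le k_i$. If $P(\lambda\ell_1,\ell_1)$ succeeds at order $k$ for some $\lambda$, and

$$4(k_1-s_1)(k_2-s_2)>\vartheta_f(1)^2s_1s_2, \tag{6}$$

then $P(f,g)$ succeeds at order $s$ for a suitable sparsity-inducing $g$. If (6) is strictly reversed, then for all large $n$ there is a matrix on which $P(\ell_1,\ell_1)$ succeeds at order $nk$, while $P(f,g)$ fails at order $ns$ for every sparsity-inducing $g$.

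**Proof:** Combine Property 1 with Theorem 4. Take $\gamma=\gamma'<1$ sufficiently close to 1 for the first claim, and $\gamma=\gamma'=1$ for the second. ■

When both sparsities are reduced in the same proportion, the threshold for the retained fraction is

$$c_f=\frac{2}{2+\vartheta_f(1)}.$$

For $0<p<1$, one has $\vartheta_{\ell_p}(1)=\max_{0\le t\le1}(t^p-t)=(1-p)p^{p/(1-p)}$. If $f$ is bounded or $f(t)=\log(1+|t|)$, then $a=a'/\log a'$ with $a'\to\infty$ gives $\vartheta_f(1)=1$ and $\omega_f=2$. Table I lists the resulting values.

**TABLE I.** Sharp worst-case comparison with $\ell_1$-$\ell_1$

| Signal penalty $f$ | DNSC factor $\omega_f$ | Retained sparsity $c_f$ |
|---|---|---|
| $\ell_1$ | $1$ | $1$ |
| $\ell_{1/2}$ | $(1+\sqrt2)/2$ | $8/9$ |
| Logarithmic | $2$ | $2/3$ |
| $\ell_0$, $f_\eta$, any bounded penalty | $2$ | $2/3$ |

**Remark 1** If $d_1d_2\ge s_1s_2$, the companion in Theorem 4 may be taken as $g(t)=mf(t/m)$ for any $m\in[s_1/d_2,\,d_1/s_2]$, as checked in Appendix E. When $s$ is proportional to $k$, this interval contains $k_1/k_2$. The last row of Table I is therefore attained within the weakly convex program of [1]. Relative to unweighted $\ell_1$-$\ell_1$, it suffices to use $(f_{\eta_1},f_{\eta_2})$ with $\eta_1/k_1=\eta_2/k_2$.

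## VI. NUMERICAL EXAMPLE

The preceding results fix the tuning before the signal is chosen. The following example shows that tuning $\lambda$ and $g$ for each instance does not remove the effect.

Let $k=(1,K)$, and let $V\subset\mathbb R^4\times\mathbb R^{2K+2}$ be spanned by

$$z^1=[(1,\mathbf 0_3);\ (\mathbf 1_K,\mathbf 1_{K+2})],\qquad z^2=[(0,2K\mathbf 1_3);\ (\mathbf 1_K,\mathbf 0_{K+2})].$$

For $\alpha z^1+\beta z^2$, the $\ell_1$ tail minus head is at least $2K|\beta|-|\alpha|$ in the signal block, and at least $2|\alpha|-K|\beta|$ in the noise block. The sum is at least $|\alpha|+K|\beta|$, so $\hat\gamma(V,\ell_1,\ell_1,k)<1$. Lemma 1 with $\gamma_0=1/2$ gives a matrix on which $P(\ell_1,\ell_1)$ succeeds at order $(1,K)$.

Now take $x=\delta_1$ and $e=(\mathbf 1_K,0,\dots,0)$. The feasible points $[x;e]$, $[x;e]-z^1$, and $[x;e]-z^2$ have costs

$$f(1)+Kg(1),\qquad (K+2)g(1),\qquad f(1)+3f(2K).$$

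If the first is a minimizer, then $f(1)\le2g(1)$ and $Kg(1)\le3f(2K)$. Hence this one instance is missed for every $g$ whenever

$$6f(2K)<Kf(1).$$

This holds with $K=7$ for $\ell_0$ and for every $f_\eta$ with $\eta\ge1/2$, including the value $0.631$ used in [1]. It holds with $K=73$ for $\ell_{1/2}$, and with large $K$ for each $p<1$.

**Remark 2** The failure of uniform recovery is not confined to a set of measure zero. For $K=73$ and the pair $(\lambda\ell_{1/2},\ell_{1/2})$, the largest head strictly exceeds the tail on $z^1$ when $\lambda\ge3$, and on $z^2$ when $\lambda\le3$. In both cases the margin is bounded below independently of $\lambda$. If $A$ is slightly perturbed and the signal blocks are kept, the noise blocks change continuously, so both violations persist. The success of $\ell_1$ persists by compactness. By Proposition 1, there is thus an open set of matrices on which $\ell_1$-$\ell_1$ succeeds and every bounded WCSIP pair fails.

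## VII. CONCLUSION

This paper has determined the limits of separable penalty design under the DNSC. For matrices of full row rank, power pairs do at least as well as all sparsity-inducing pairs, and every exponent is needed. The ordering between $\ell_0$ and $\ell_1$ that holds for one sparsity budget fails for two, and is replaced by the sharp comparison in Theorem 4.

The results concern global minimizers and uniform recovery, and the lower bounds are worst cases over matrices. They do not conflict with the gains that [1] observes for random signals. Whether an optimally weighted $\ell_p$ pair can have a lower uniform threshold than $\ell_1$ for large i.i.d. Gaussian matrices is not settled here.

## APPENDIX A
## PROOF OF LEMMA 1

Put $\varepsilon=\gamma_0/(1+2\gamma_0)$ and $\mu=\varepsilon/(n_1+n_2+k_1+k_2)$. Choose $M\ge\max(n_1,n_2)$ and a matrix $B\in\mathbb R^{M\times2M}$ of full row rank with unit columns, such that distinct columns of $[B\ I]$ have inner products at most $\mu$ in magnitude. Normalized Gaussian columns have this property with probability tending to one as $M\to\infty$, because each of the $O(M^2)$ inner products violates the bound with probability at most $2e^{-M\mu^2/2}$.

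If $[B\ I]w=0$, taking inner products with the columns gives $\|w\|_\infty\le\mu\|w\|_1$. For $w\ne0$ and $p\in[0,1]$, we also have $\|w\|_p^p\ge\|w\|_\infty^{p-1}\|w\|_1$. Therefore

$$\ell_p(w_i)\le\mu\|w\|_p^p\quad\text{for all }i. \tag{7}$$

The map $[u;v]\mapsto u$ is injective on $V$. Hence there are a set $\Pi$ of $\dim V$ signal coordinates and a basis $\{[u^j;v^j]\}_{j\in\Pi}$ of $V$ such that $u^j_j=1$ and $u^j_i=0$ for $i\in\Pi\setminus\{j\}$. Let $N=2M+\dim V$. Take the columns $a_i$ of $A$ with $i\notin\Pi$ from $B$, and set

$$a_j=-v^j-\sum_{i\notin\Pi}u^j_ia_i,\qquad j\in\Pi.$$

Then $A$ has full row rank and $V\subset\mathcal N([A\ I])$.

Every null vector can be written as $z=z'+w$, where $z'\in V$ and $w$ is a null vector that vanishes on $\Pi$. Thus $w$ satisfies (7). Let $\Omega$ be the set of $n_1+n_2$ coordinates that carry $V$, let $S$ combine admissible sets $S_1$ and $S_2$, and put $W=\|w\|_p^p$. By (7), $\|w_{\Omega\cup S}\|_p^p\le\varepsilon W$. Subadditivity gives

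$$\|z_S\|_p^p\le\|z'_S\|_p^p+\varepsilon W,$$

$$\|z_{S^c}\|_p^p=\|z_{\Omega\setminus S}\|_p^p+\|w_{(\Omega\cup S)^c}\|_p^p\ge\|z'_{S^c}\|_p^p+(1-2\varepsilon)W.$$

Since $\varepsilon=\gamma_0(1-2\varepsilon)$, the claim follows. ■

## APPENDIX B
## PROOF OF THEOREM 1

We use the Schauder–Tychonoff theorem [13, Theorem 5.28]: a continuous map from a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point.

Given monotone penalties $f,g$, let $\mathcal C$ be the closure, in the topology of pointwise convergence, of all finite sums

$$\sum_jc_j\,\big(f(\sigma_j\cdot),\,g(\sigma_j\cdot)\big),\qquad c_j,\sigma_j>0.$$

This is a convex cone that is invariant under dilation. If a non-strict linear inequality in finitely many function values holds for all common dilates of $(f,g)$, then it holds throughout $\mathcal C$. We say that such an inequality is *inherited*. The following lemma adapts the argument of [11] to pairs.

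**Lemma 2** Suppose that, for some $L<\infty$,

$$f(2t)+g(2t)\le L\min\{f(t),g(t)\}\quad\text{for all }t>0. \tag{8}$$

Then $\mathcal C$ contains $(\lambda\ell_p,\ell_p)$ for some $\lambda>0$ and $p\ge0$.

**Proof:** Members of $\mathcal C$ are even, vanish at zero, and inherit monotonicity and (8). Let

$$\mathcal K=\{(\phi,\psi)\in\mathcal C:\psi(1)=1\}.$$

On $\mathcal K$, (8) gives $1/L\le\phi(1)\le L$ and $\phi(2^j)+\psi(2^j)\le L^j$ for $j\ge1$. Hence $\mathcal K$ is nonempty, convex, closed, and pointwise bounded. It is compact by Tychonoff's product theorem.

For $\sigma_n=2^{1/n}$, the map

$$(\phi,\psi)\mapsto\big(\phi(\sigma_n\cdot),\psi(\sigma_n\cdot)\big)/\psi(\sigma_n)$$

sends $\mathcal K$ into itself, and it is continuous because $\psi(\sigma_n)\ge1$. Let $(\phi_n,\psi_n)$ be a fixed point. Write $\psi_n(\sigma_n)=\sigma_n^{p_n}$ and $\lambda_n=\phi_n(1)$. Whenever $t$ is an integer power of $\sigma_n$, the fixed point equation gives

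$$\phi_n(t)=\lambda_nt^{p_n},\qquad\psi_n(t)=t^{p_n}.$$

In particular, $1\le2^{p_n}\le L$. By monotonicity, both identities hold for all $t>0$ up to a factor between $L^{-1/n}$ and $L^{1/n}$. Along a subsequence, $(p_n,\lambda_n)\to(p,\lambda)$ with $\lambda\ge1/L$. The fixed points then converge pointwise to $(\lambda\ell_p,\ell_p)$, which lies in $\mathcal C$. ■

We now prove the theorem. If $A$ has full row rank, then $M\le N$ and $AA^\dagger=I$, where $A^\dagger$ is the pseudo inverse. Let $C\ge1$ bound the magnitudes of the entries of $A\delta_1$ and $A^\dagger\delta_1$.

*Part 1.* If $\hat\gamma(A,f,g,k)=\infty$ for all such $A$ and all $k$, any power pair will do. Otherwise, take one $A$ and $k$ with a finite constant $\gamma$. Apply (3) to $t[\delta_1;-A\delta_1]$ and to $t[-A^\dagger\delta_1;\delta_1]$, with only the coordinate of $\delta_1$ in the head. This gives

$$f(t)\le\gamma Mg(Ct)\le\gamma MCg(t),\qquad g(t)\le\gamma NCf(t).$$

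Together with $f(2t)\le2f(t)$ and $g(2t)\le2g(t)$, these bounds imply (8). Fix a pair supplied by Lemma 2. It inherits $g(2t)\le2g(t)$, so $p\le1$. For any matrix, the null space is invariant under scaling, so each inequality (3) satisfied by $(f,g)$ on that space is inherited too. This proves Part 1.

*Part 2.* We may assume that $P(f,g)$ succeeds for some $A$ of full row rank and some $k$. For $0<r\le t$, compare $[t\delta_1;0]$ with $[(t-r)\delta_1;rA\delta_1]$, and compare $[0;t\delta_1]$ with $[rA^\dagger\delta_1;(t-r)\delta_1]$. We obtain

$$f(t)\le f(t-r)+Ng(Cr),\qquad g(t)\le g(t-r)+Nf(Cr). \tag{9}$$

Let $h=f+g$. Adding the two inequalities with $r=t/(C+1)$ gives

$$h(t)\le(N+1)\,h\!\left(\frac{Ct}{C+1}\right).$$

By iteration, $h(2t)\le L'h(t/C)$ for a constant $L'$. Using (9) with both $r$ and $t$ replaced by $t/C$ gives $h(t/C)\le(N+1)\min\{f(t),g(t)\}$. Hence (8) holds.

Fix a pair supplied by Lemma 2. It inherits (9), so

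$$\lambda\le\lambda(1-r)^p+N(Cr)^p\quad\text{for }0<r<1.$$

Letting $r\to0$ excludes $p>1$.

Now let $P(f,g)$ succeed at order $k$ on any matrix. The necessity argument in Property 1 does not use subadditivity, so (3) holds with $\gamma=1$. The power pair inherits this inequality.

Finally, take a nonzero null vector and sets with $|S_i|\le k_i-1$. Some nonzero coordinate lies outside these sets, since otherwise the head would be positive and the tail zero. Let $c>0$ be its cost under the power pair. Moving it into the head is admissible at order $k$, so head $+\,c\le$ tail $-\,c$. The original inequality is therefore strict, and the sufficiency argument in Property 1 completes the proof. ■

## APPENDIX C
## PROOF OF THEOREM 2

First let $p>0$, and put $b_m=(2/m)^{1/p}$. Let $V$ be spanned by disjointly supported copies of

$$z^0=[\mathbf 1_{3k_1+2};1],\qquad z^m=[1;b_m\mathbf 1_{3k_2+m}],\quad m\in\{1,3\}.$$

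For $(\ell_p,\ell_p)$, their largest ratios of head to tail are

$$\frac{k_1+1}{2k_1+2}=\frac12,\qquad\frac{1+2k_2/m}{(2k_2+m)\,2/m}=\frac12.$$

Lemma 1 with $\gamma_0=1/2$ gives a matrix with $\hat\gamma(A,\ell_p,\ell_p,k)=1/2$.

Suppose that $\hat\gamma(A,f,g,k)\le1/2$. Applying (3) to $tz^0$ and $tz^m$ yields

$$g(t)\le f(t),\qquad f(t)\le\frac m2\,g(b_mt)\quad\text{for all }t>0.$$

With $\phi(t)=f(t)/t^p$ and $\psi(t)=g(t)/t^p$, this becomes

$$\phi(t)\le\psi(b_mt)\le\phi(b_mt),\qquad m\in\{1,3\}. \tag{10}$$

Hence $\phi(t)\le\phi(b_1^ib_3^jt)$ for all integers $i,j\ge0$. The numbers $\log2$ and $\log(2/3)$ have opposite signs and an irrational ratio, so the products $b_1^ib_3^j$ are dense in $(0,\infty)$. By continuity, $\phi(t)\le\phi(t')$ for all $t,t'>0$. Thus $\phi$ is constant, and (10) forces $\psi$ to equal the same constant.

For $p=0$, use $z^0$ and $[1;\frac12\mathbf 1_{3k_2+2}]$. Both ratios are again $1/2$, and the same argument gives

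$$f(t)\le g(t/2)\le f(t/2)\le f(t).$$

By monotonicity, $f$ and $g$ equal one common constant on $(0,\infty)$. ■

## APPENDIX D
## PROOF OF THEOREM 3

Write $K=k_1=k_2$. For each of the intervals $[a,b]$, we first find a vector $w$ with positive entries such that $h(p)=\sum_iw_i^p$ satisfies

$$\{p\ge0:h(p)\le K\}=[a,b],\qquad h<K\text{ on }(a,b). \tag{11}$$

If $a=0$, let $w$ have the single entry $K^{1/b}$.

If $a>0$, take $w=(X^{1/a},Y^{1/a}\mathbf 1_K)$ with $X+KY=K$ and $0<Y\le K/(K+1)$. Then $h(a)=K$ and $h(b)=X^{b/a}+KY^{b/a}$. At $Y=K/(K+1)$ we have $X=Y<1$, so $h(b)<K$. As $Y\to0$, we have $h(b)\to K^{b/a}>K$. Some intermediate $Y$ therefore gives $h(b)=K$. Since $h$ is strictly convex, (11) follows.

Let $w_*=\max_iw_i$ and $\bar w=(w_*\mathbf 1_{2K},w)$. For each interval, take the two vectors

$$[\mathbf 1_K;\bar w]\quad\text{and}\quad[\bar w;\mathbf 1_K].$$

Place all these vectors on disjoint supports, and apply Lemma 1 to their span with $\gamma_0=1/2$. For $(\ell_p,\ell_p)$, the largest ratio of head to tail of either vector is

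$$R(p)=\frac{K+Kw_*^p}{h(p)+Kw_*^p}.$$

If $p\notin E$, all these ratios are below one, so $\hat\gamma(A,\ell_p,\ell_p,k)<1$.

For $(\lambda\ell_p,\ell_p)$, the first vector has ratio at least $R(p)$ when $\lambda\ge1$, and the second has ratio at least $R(p)$ when $\lambda\le1$. Hence $\Gamma(p)\ge R(p)$. By (11), this is at least one on $[a,b]$ and larger than one on $(a,b)$. Property 1 completes the proof. ■

## APPENDIX E
## PROOF OF THEOREM 4

Put $D=d_1d_2/(s_1s_2)$. We first reduce the positive claim to two scalar inequalities.

**Lemma 3** Let $f,g$ be sparsity-inducing, and suppose that for all $a,b>0$,

$$f(a)\le\left(\frac{d_2}{s_1}+\omega\frac ab\right)g(b),\qquad g(b)\le\left(\frac{d_1}{s_2}+\omega\frac ba\right)f(a). \tag{12}$$

Then every subspace $V$ with $\hat\gamma(V,\ell_1,\ell_1,k)\le\gamma$ satisfies $\hat\gamma(V,f,g,s)\le\gamma'$.

**Proof:** Take a nonzero vector of $V$. Let $u_1\ge u_2\ge\cdots$ and $v_1\ge v_2\ge\cdots$ be the magnitudes in its two blocks, padded with zeros. Define

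$$X_1=\gamma\sum_{i>k_1}u_i-\sum_{i\le k_1}u_i,\qquad Y_1=\gamma'\sum_{i>s_1}f(u_i)-\sum_{i\le s_1}f(u_i),$$

and define $X_2,Y_2$ likewise from $v,g,k_2,s_2$. We know that $X_1+X_2\ge0$, and must show that $Y_1+Y_2\ge0$.

Some nonzero block has $X_i\ge0$. Since (12) is symmetric, assume that it is the first. Then $a=u_{k_1}>0$, and we put $\varphi=f(a)/a$. For $i>k_1$ we have $f(u_i)\ge\varphi u_i$, and for $i\le k_1$ we have $\varphi u_i\ge f(u_i)\ge f(a)$. Therefore

$$\gamma'\sum_{i>k_1}f(u_i)\ge\omega\varphi\Big(X_1+\sum_{i\le k_1}u_i\Big)\ge\omega\varphi X_1+\omega\sum_{i\le k_1}f(u_i).$$

Because $(\omega-1)s_1+(\omega+\gamma')(k_1-s_1)=d_1$, it follows that

$$\begin{aligned}Y_1&\ge\omega\varphi X_1+(\omega-1)\sum_{i\le s_1}f(u_i)+(\omega+\gamma')\sum_{s_1<i\le k_1}f(u_i)\\&\ge\omega\varphi X_1+d_1f(a)\ge0.\end{aligned} \tag{13}$$

If $v=0$, we are done. Otherwise let

$$H=\sum_{i\le s_2}v_i,\qquad T=\sum_{i>s_2}v_i,\qquad\xi=1-\gamma T/H\le1.$$

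For $i\le s_2<j$ we have $g(v_j)v_i\ge g(v_i)v_j$. Summing over these indices and using $\gamma'\ge\gamma$ gives

$$-Y_2\le\xi\sum_{i\le s_2}g(v_i).$$

If $\xi\le0$, we are done again. Otherwise, the second inequality of (12) bounds the last sum by $d_1f(a)+\omega\varphi H$. Since $s_2\le k_2$, we also have $\xi H=H-\gamma T\le-X_2\le X_1$. Hence, by (13),

$$-Y_2\le d_1f(a)+\omega\varphi X_1\le Y_1.\qquad ■$$

*Part 1.* The hypothesis gives

$$\sqrt{f(a)/f(a')}\le\sqrt D+\omega\sqrt{a/a'} \tag{14}$$

for $a\le a'$. For $a>a'$, (14) holds because $f(t)/t$ is non-increasing. Define an even function $g$ by $g(0)=0$ and

$$g(b)=\inf_{a'>0}\left(\frac{d_1}{s_2}+\omega\frac b{a'}\right)f(a'),\qquad b>0.$$

Then $g$ is non-decreasing on $[0,\infty)$, $g(b)/b$ is non-increasing, and the second inequality of (12) holds. By the Cauchy–Schwarz inequality and (14),

$$\left(\frac{d_2}{s_1}+\omega\frac ab\right)\left(\frac{d_1}{s_2}+\omega\frac b{a'}\right)f(a')\ge\left(\sqrt D+\omega\sqrt{a/a'}\right)^2f(a')\ge f(a).$$

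Taking the infimum over $a'$ gives the first inequality of (12), and shows that $g(b)>0$. Thus $g$ is sparsity-inducing. Applying Lemma 3 to $\{[u;v/\lambda]:Au+v=0\}$ proves the implication. If $f=\ell_p$, the substitution $a'=bt$ shows that $g$ is a multiple of $\ell_p$.

For Remark 1, note that $f(a)\le(1+a/a')f(a')$ for all $a,a'>0$. With $g(b)=mf(b/m)$, this gives

$$f(a)\le\left(\frac1m+\frac ab\right)g(b),\qquad g(b)\le\left(m+\frac ba\right)f(a),$$

which imply (12) when $s_1/d_2\le m\le d_1/s_2$.

*Part 2.* Choose $a\le a'$ that violate (14), and consider

$$Q(b)=\left(\frac{d_2}{s_1}+\omega\frac ab\right)\left(\frac{d_1}{s_2}+\omega\frac b{a'}\right)=D+\omega^2\frac a{a'}+\omega\left(\frac{d_2b}{s_1a'}+\frac{d_1a}{s_2b}\right).$$

Its infimum over $b>0$ is $(\sqrt D+\omega\sqrt{a/a'})^2$, also when some $d_i$ is zero. We can therefore fix $b$ with

$$Q(b)<f(a)/f(a'). \tag{15}$$

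Let $m_1,m_2$ be the least integers such that

$$nk_1a'+ns_2b<\gamma(m_1-nk_1)a',\qquad ns_1a+nk_2b<\gamma(m_2-nk_2)b.$$

Let $V$ be spanned by disjointly supported copies of

$$[a\mathbf 1_{ns_1};b\mathbf 1_{m_2}]\quad\text{and}\quad[a'\mathbf 1_{m_1};b\mathbf 1_{ns_2}].$$

The definitions of $m_1,m_2$ give $\hat\gamma(V,\ell_1,\ell_1,nk)<\gamma$. Lemma 1 with $\gamma_0=\gamma/2$ supplies a matrix with $\hat\gamma(A,\ell_1,\ell_1,nk)<\gamma$.

Suppose that some sparsity-inducing $g$ satisfies $\hat\gamma(A,f,g,ns)\le\gamma'$. Applying (3) to the two spanning vectors gives

$$\frac{f(a)}{g(b)}\le\frac{\gamma'(m_2-ns_2)-ns_2}{ns_1}=\frac{d_2}{s_1}+\omega\frac ab+O(1/n),$$

$$\frac{g(b)}{f(a')}\le\frac{\gamma'(m_1-ns_1)-ns_1}{ns_2}=\frac{d_1}{s_2}+\omega\frac b{a'}+O(1/n).$$

The error terms come only from rounding $m_1$ and $m_2$, so they do not depend on $g$. Multiplying the inequalities gives $f(a)/f(a')\le Q(b)+O(1/n)$. For all sufficiently large $n$, this contradicts (15). ■
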